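# How Tight Is the Sequential Monte Carlo Bound? Sharp Stability at Every Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the exactness result of Le et al. (2018) for auto-encoding sequential Monte Carlo (AESMC): with $K\ge2$ particles, the evidence lower bound is tight precisely when the intermediate targets and proposals are those of the posterior. Our extension is quantitative and holds for every $K\ge2$ and every horizon $T$. We bound the gap from below by an explicit functional of the target and proposal errors, without mixing, boundedness or moment assumptions. A matching upper bound near the optimum shows that the leading constant is sharp. We also give a necessary and sufficient condition for approximate exactness at fixed $K$, uniformly in $T$. Finally, for mixing state-space models with filtering targets, we determine the smallest gap that any proposal can achieve, up to $O(T/K^2)$.

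## 1 Introduction

We study the objective of AESMC (Le et al., 2018), which was developed concurrently by Maddison et al. (2017) and Naesseth et al. (2018). This evidence lower bound (ELBO) is the expected logarithm of the sequential Monte Carlo (SMC) estimate of the marginal likelihood. Le et al. write its gap as a Kullback–Leibler (KL) divergence and characterize when it vanishes. The same optimum underlies twisted and controlled SMC (Guarniero et al., 2017; Heng et al., 2020; Lawson et al., 2022). Training does not reach this optimum exactly, so one needs to know what a *small* gap implies.

Existing quantitative results do not answer this. Maddison et al. (2017) relate the gap to the variance as $K\to\infty$, under moment conditions. Cérou et al. (2011) compute the variance for finite $K$, but a large variance does not force a large gap. Bérard et al. (2014) prove a lognormal limit for $T\propto K\to\infty$, assuming bounded weights and mixing. Whiteley & Lee (2014) study variance growth for twisted filters under mixing. Huggins & Roy (2019), Zhu & Lu (2026) and Golowich et al. (2026) give sufficient conditions for accurate sampling, and the last two prove lower bounds on constructed instances.

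We prove a lower bound that holds for *every* instance with positive densities and is sharp near the optimum (Proposition 1). We then make both directions of the exactness result robust (Proposition 2), and find how much of the gap proposal learning cannot remove (Proposition 3). Our arguments start from two known ideas: the martingale decomposition of the estimator (Del Moral, 2004) and the analysis of coalescing particle pairs (Cérou et al., 2011). The new step is to follow such pairs under the actual law of the sampler, with an error that is controlled by the gap itself.

## 2 Background

### 2.1 Sequential Monte Carlo

Let $\pi_t=\gamma_t/Z_t$ be targets on paths $x_{1:t}$, with $\gamma_0=Z_0=1$. The last target $p=\pi_T$ is the posterior and $Z=Z_T$ is the marginal likelihood. Write $p_t$ for the marginal of $x_{1:t}$ under $p$, and $m_t=p_t/p_{t-1}$ for the posterior transition. Let $q_t(x_t\mid x_{1:t-1})$ be the proposals. Throughout, all densities are positive and finite, $K\ge2$, and $\lambda=1-1/K$.

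SMC with multinomial resampling draws paths $X_t^1,\dots,X_t^K$ independently from
$$\eta_t=\sum_k\bar w_{t-1}^k\,\delta_{X_{t-1}^k}q_t,\qquad\text{where } w_t=\frac{\gamma_t}{\gamma_{t-1}q_t}.$$
A bar denotes normalization over the $K$ particles. At time $0$ there are $K$ equally weighted empty paths. The estimator is $\hat Z=\prod_t\frac1K\sum_kw_t(X_t^k)$.

### 2.2 Auto-Encoding Sequential Monte Carlo

Let $Q$ be the law of all particles and ancestor indices, and let $P=Q\hat Z/Z$. The gap of the ELBO is
$$\Delta=\log Z-\mathbb E_Q\log\hat Z=\mathrm{KL}(Q\,\|\,P).$$
Proposition 2 of Le et al. (2018) states that $P=Q$ if and only if $\pi_t=p_t$ and $q_t=m_t$ for all $t$. Define the target error, the proposal error and their product by
$$r_t=\frac{p_t}{\pi_t},\qquad u_t=\frac{m_t}{q_t},\qquad h_t=r_{t-1}u_t=\frac{p_t}{\pi_{t-1}q_t}.$$
In this notation, their two conditions say that $h_t=1$ for all $t$.

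## 3 Stability of the Bound

In this section we measure how far the $h_t$ are from being constant, and compare that measure with the gap. Proofs are in Appendices A–C.

### 3.1 Mismatch Functional

For two paths of length $t$, let
$$\psi_t(x,x')=\frac{(h_t(x)-h_t(x'))^2}{2h_t(x)h_t(x')},\qquad\text{so that}\quad p_t^{\otimes2}(\psi_t)=\chi^2(p_t\,\|\,\pi_{t-1}q_t).$$

**Definition 1.** Fix $\varepsilon>0$. Set $B_T=0$ and, for $t=T,\dots,1$,
$$F_t=\min\Big\{\varepsilon^2,\ \frac{\psi_t}{2K}+\lambda B_t\Big\},\qquad B_{t-1}=m_t^{\otimes2}F_t,$$
where $m_t^{\otimes2}$ averages over independent posterior extensions of the two paths. With $G_t(x)=B_t(x,x)$, the *mismatch* of a path is
$$S_\varepsilon(x_{1:T})=B_0+\frac1K\sum_{t=1}^TG_t(x_{1:t}).$$
The *cap is inactive* if $\psi_t/(2K)+\lambda B_t\le\varepsilon^2$ everywhere, for all $t$.

Thus $G_t$ is the disagreement accumulated by two posterior paths that split at time $t$. It is discounted by $\lambda$, the probability that two lineages stay distinct under uniform resampling. The definition involves two paths only, and no particle system.

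### 3.2 Bounds on the Gap

**Proposition 1.** *For all targets and proposals, all $K\ge2$, $T\ge1$ and $0<\varepsilon\le1/10$,*
$$(1+60\varepsilon)\,\Delta\ \ge\ -\varepsilon\log\mathbb E_p\,e^{-S_\varepsilon/\varepsilon}.\tag{1}$$
*If $\varepsilon\le1/100$ and the cap is inactive, then also*
$$(1-60\varepsilon)\,\Delta\ \le\ \varepsilon\log\mathbb E_p\,e^{S_\varepsilon/\varepsilon}.\tag{2}$$

This has three immediate consequences.

*Stability.* The right side of (1) is at least $B_0$. Since $B_t\le\varepsilon^2$,
$$F_t-\lambda B_t\ge\tfrac1K\min\{\varepsilon^2,\psi_t/2\}.\tag{3}$$
Taking $\varepsilon=1/10$ and iterating gives
$$\sum_{t=1}^T\lambda^{t-1}\,p_t^{\otimes2}(1\wedge\psi_t)\le700\,K\Delta.\tag{4}$$
If $\Delta=0$, every $h_t$ is almost everywhere constant, hence equal to $1$. So the necessity half of the exactness result is the case $\Delta=0$ of (4).

*Sharpness.* Suppose $T\max_t\|\psi_t\|_\infty/K\le\varepsilon^2\le10^{-4}$. Summing the recursion bounds $F_t$ by $\min(T,K)\max_t\|\psi_t\|_\infty/(2K)$. So the cap is inactive and $S_\varepsilon\le\varepsilon^2$. The right sides of (1) and (2) then both equal $(1+O(\varepsilon))\mathbb E_pS_\varepsilon$. Hence the leading constant in (1) is optimal for every $K$ and $T$.

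*Many particles.* For a fixed model, $KB_0$ increases with $K$ to $\frac12\sum_tp_t^{\otimes2}(\psi_t)$, by monotone convergence. Letting $\varepsilon\to0$ afterwards,
$$\liminf_{K\to\infty}K\Delta\ge\tfrac12\sum_t\chi^2(p_t\,\|\,\pi_{t-1}q_t).$$
The sum is the usual asymptotic variance (Doucet & Johansen, 2009), and here it may be infinite.

### 3.3 Approximate Exactness

Some hypothesis is needed for (2), because $S_\varepsilon$ is bounded while $\Delta$ can be infinite. None is needed if we use the squared Hellinger distance $\mathsf H(P,Q)=1-\int\sqrt{dP\,dQ}$. Let
$$H_t(x_{1:t-1})=\mathsf H\big(m_t(\cdot\mid x_{1:t-1}),q_t(\cdot\mid x_{1:t-1})\big),\qquad\mathcal E=\mathbb E_p\Big[1\wedge\Big(S_{1/10}+\frac1K\sum_tH_t\Big)\Big].$$

**Proposition 2.** *There are absolute constants $c,C>0$ such that, for all targets, proposals, $K\ge2$ and $T\ge1$,*
$$c\,\mathcal E\le\mathsf H(P,Q)\le CK^2\mathcal E.$$
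*The dependence on $K$ is optimal on both sides.*

In particular, fix $K$ and take any sequence of models, with arbitrary horizons. Then $\hat Z/Z\to1$ in probability if and only if $\mathcal E\to0$.

## 4 Limits of Proposal Learning

The exactness result shows that filtering targets usually prevent a zero gap. It leaves open how small the gap can be made by optimizing the proposal. Limit theorems for a fixed proposal do not settle this, since the optimizer may depend on $K$ and $T$ and may have unbounded weights.

**Proposition 3.** *Consider a state-space model with transitions $f_t(x_t\mid x_{t-1})$, emissions $g_t(y_t\mid x_t)$ and targets $\pi_t=p(x_{1:t}\mid y_{1:t})$. Suppose that $f_t(z\mid x)\le\Lambda f_t(z\mid x')$ for all $t,z,x,x'$. Then, for all $K\ge2$ and $T\ge1$,*
$$\Big|\inf_q\Delta-\frac1{2K}\sum_{t=1}^{T-1}\chi^2\big(p(x_t\mid y_{1:T})\,\big\|\,p(x_t\mid y_{1:t})\big)\Big|\le C_\Lambda\frac T{K^2}.$$
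*The infimum is over all positive proposals, Markov or not. The choice $q_t=m_t$ attains it up to an error of the same order.*

The proof is in Appendix D. When these divergences are of order one on average and $K$ is large, the gap is of order at least $T/K$ however expressive the proposal network is.

## 5 Examples

We use four examples to answer three questions. 1) Is the discount $\lambda^t$ necessary? 2) Can the cap or the exponential in (1) be dropped? 3) Are both ends of Proposition 2 attained?

### 5.1 A Late Error About an Early Variable

Let every proposal and target be exact except $\pi_s$, where $s<T$, and let $r_s$ depend on $x_1$ only. Then only $\psi_{s+1}$ is nonzero, and $G_t=0$ for $t\ge1$. If $\psi_{s+1}\le2K\varepsilon^2$ with $\varepsilon\le1/100$, Proposition 1 gives
$$\Delta=(1+O(\varepsilon))\,\frac{\lambda^s}{2K}\,\chi^2(p_s\,\|\,\pi_s).$$
So the discount and the factor $K$ in (4) are both necessary.

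### 5.2 Errors the Particles Do Not See

Take $T=2$, exact proposals, and $x_1\in\{0,1\}$ with $p_1(1)=a$ and $\pi_1(1)=1-a$, where $a<1/2$. Then $\hat Z/Z\ge a^2$ always, and $\hat Z=Z$ if no particle starts at $1$. Hence $\Delta\le2Ka\log(1/a)\to0$ as $a\to0$, while $\chi^2(p_1\|\pi_1)\to\infty$. So the cap is necessary. This example also shows that a small gap does not make $\pi_t$ close to $p_t$ in total variation.

Next let $p$ be uniform on $\{0,1\}^T$, let $q_1(1)=a$, and let $\pi_t=q_1\otimes\text{uniform}$ for $t<T$. For $t\ge2$, let $q_t$ be uniform if $x_1=0$ and Bernoulli$(1/3)$ otherwise. All weights are at least $3/8$, and $\hat Z/Z\ge1/2$ if no particle starts at $1$. So $\limsup_{a\to0}\Delta\le\log2$. But $G_t$ is bounded away from zero on $\{x_1=1\}$ for $t<T$, so $\mathbb E_pS_\varepsilon$ grows linearly in $T$. Thus the right side of (1) cannot be replaced by a multiple of $\mathbb E_pS_\varepsilon$.

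### 5.3 The Two Ends of Proposition 2

If $T=1$ and $\psi_1\le1/100$, then $\mathsf H(P,Q)\le\frac12\mathrm{Var}(\hat Z/Z)=B_0\le\mathcal E$.

For the other end, take $T=3$ with $x_1,x_2$ binary and $x_3$ trivial. Let $q_1=\pi_1=p_1$ be Bernoulli$(a)$, with $a\le1/K$. Let $m_2(1\mid x_1)=q_2(1\mid0)=b$ and $q_2(1\mid1)=1/2$. Let $\gamma_3=p$, and let $\gamma_2=p_2$ except that $\gamma_2(1,1)=b^{-2}p_2(1,1)$. Send $b\to0$.

Some particle visits $(1,1)$ with probability of order $Ka$. On that event, with probability tending to one, all final particles descend from $(1,1)$ and $\hat Z\le2b$. So $\mathsf H(P,Q)$ is at least of order $Ka$. On the other hand, posterior paths avoid $(1,1)$ in the limit, which leaves $G_t=0$ for $t\ge1$ and $B_0\le a/(4K)$. Also $\mathbb E_p\sum_tH_t\le a$. Thus $\limsup\mathcal E\le2a/K$.

## 6 Conclusions

We have turned the exactness result for AESMC into inequalities that hold at every horizon and every number of particles $K\ge2$. Proposition 1 is sharp near the optimum, Proposition 2 characterizes approximate exactness, and Proposition 3 gives the part of the gap that only better targets can remove. The right side of (1) never exceeds $\varepsilon^2(1+T/K)$, so it does not determine the size of much larger gaps. As in Le et al. (2018), we have treated multinomial resampling at every step.

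## A One Step of Importance Sampling

Let $\eta$ and $\nu=\rho\eta$ be probability measures with $\rho>0$. Draw $X^1,\dots,X^K$ independently from $\eta$, write $\rho_k=\rho(X^k)$, and set
$$L=\frac1K\sum_k\rho_k,\qquad\mu=\frac1{KL}\sum_k\rho_k\delta_{X^k},\qquad\delta=-\mathbb E\log L,\qquad\kappa=\frac32\,\mathbb E\frac{(L-1)^2}{1+2L}.$$
A prime denotes evaluation at the second point of a pair. Put
$$\psi=\frac{(\rho-\rho')^2}{2\rho\rho'},\qquad\alpha=\frac{\rho-1}K,\qquad\zeta=1\wedge\alpha,\qquad D=\eta[(\rho-1)\zeta].$$
Since $-\frac12\le\zeta\le1$, $\zeta\le\alpha$ and $K\zeta^2\le(\rho-1)\zeta$, we have
$$\eta(\zeta^2)\le D/K,\qquad-\tfrac12\le\eta(\zeta)\le0,\qquad\nu(\zeta)\le D,\qquad\nu(\zeta^2)\le\tfrac32D.\tag{5}$$

**Claim 1.** *Let $n=1/(1+\alpha_+)$ and $0<\varepsilon\le1/10$.*

(a) $\kappa\le\delta$ *and* $D\le5\kappa$.

(b) $\nu^{\otimes2}(nn'\psi)\le2K\kappa$.

(c) $\nu^{\otimes2}\big(\varepsilon^2\wedge\frac\psi{2K}\big)\le(1+11\varepsilon)\kappa$.

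(d) *If $\varepsilon\le1/100$ and $\psi\le2K\varepsilon^2$ everywhere, then* $\delta\le(1+8\varepsilon)\,\nu^{\otimes2}(\psi)/(2K)$.

*Proof.* We have $L-1-\log L=(L-1)^2\int_0^1\frac{s\,ds}{1+s(L-1)}$. The function $s\mapsto1/(1+s(L-1))$ is convex. Jensen's inequality and the chord bound therefore give
$$\kappa\le\delta\le\tfrac16\mathrm{Var}L+\tfrac13\mathbb E[(L-1)^2/L].\tag{6}$$
For bounded $f$ with $\eta(f)=0$, let $Y=\sum_kf(X^k)$. Then $\mathbb E[(L-1)Y]=\nu(f)$, $\mathbb EY^2=K\eta(f^2)$ and $\mathbb E[LY^2]=\nu(f^2)+(K-1)\eta(f^2)$. Cauchy–Schwarz with weight $(1+2L)/3$ yields
$$\nu(f)^2\le2\kappa\,\eta\big[(K+\tfrac23(\rho-1))f^2\big].\tag{7}$$

(a) Take $f=\zeta-\eta(\zeta)$. Then $\nu(f)=D$ and $K\eta(f^2)\le D$. Also $\eta[(\rho-1)f^2]=\eta[(\rho-1)\zeta^2]-2\eta(\zeta)D\le2D$. So (7) gives $D\le\frac{14}3\kappa$.

(b) Take $f=n(\rho-c)$ with $c=\nu(n)/\eta(n)$, and let $A=\eta[n(\rho-c)^2]$. Then $\nu(f)=A$, and the integral in (7) is at most $K\eta(f^2/n)=KA$. Hence $A\le2K\kappa$. Finally,
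$$\nu^{\otimes2}(nn'\psi)=\tfrac12\eta^{\otimes2}[nn'(\rho-\rho')^2]=\eta(n)A\le A.$$

(c) For $y,z\ge0$ we have $\varepsilon^2\wedge y\le zy+\varepsilon^2(1-z)_+$. Take $y=\psi/(2K)$ and $z=(1+\varepsilon)nn'$. With $s=\zeta_++\zeta'_+$ we have $nn'\ge1-s$, so
$$(1-z)_+\le((1+\varepsilon)s-\varepsilon)_+\le(1+\varepsilon)^2s^2/(4\varepsilon).$$
Now use (b) and $\nu^{\otimes2}(s^2)\le6D\le30\kappa$.

(d) Let $\theta=2\varepsilon$ and $\rho_*=\inf\rho$. A ratio $\rho/\rho'>1+K\theta$ would give $\psi>2K\varepsilon^2$, so $\sup\rho\le(1+K\theta)\rho_*$. Put
$$\chi^2=\nu^{\otimes2}(\psi)=\nu(\rho)-1\le K\theta\rho_*,\qquad I=\mathbb E[(L-1)^2/L]=\mathbb E[1/L]-1.$$
We use an exchangeable pair. Obtain $\tilde L$ and $\check L$ from $L$ by replacing $\rho_1$ with independent copies $\tilde\rho_1$ and $\check\rho_1$. Then $\check L\le(1+\theta)\min(L,\tilde L)$, and $\check L$ is independent of $(\rho_1,\tilde\rho_1)$. Hence
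$$I=\mathbb E\frac{\tilde\rho_1-\rho_1}L=\frac1{2K}\mathbb E\frac{(\tilde\rho_1-\rho_1)^2}{L\tilde L}\le(1+\theta)^2\frac{\chi^2}K\,\mathbb EL^{-2}.$$
Also $\mathbb EL^{-2}=1+2I+\mathbb E[(L-1)^2/L^2]\le1+3I/\rho_*$. So $I\le(1+\theta)^2(\chi^2/K+3\theta I)$. As $\theta\le1/50$, this gives $I\le(1+6\theta)\chi^2/K$. Substitute into (6), using $\mathrm{Var}L=\chi^2/K$. ∎

The next claim compares a pair drawn from $\mu$ with a pair that coalesces with probability $1/K$.

**Claim 2.** *Let $W$ be symmetric with $0\le W\le b$, and let $W_d(x)=W(x,x)$. Then*
$$\Big|\mathbb E\mu^{\otimes2}(W)-\lambda\nu^{\otimes2}(W)-\tfrac1K\eta(W_d)\Big|\le8bD+\sqrt{\tfrac DK}\Big(4\lambda\sqrt{\nu^{\otimes2}(W^2)}+2\sqrt{\eta(W_d^2)}\Big).$$

*Proof.* Expand $\mu^{\otimes2}(W)$ over pairs of indices. In each term, condition on the one or two samples involved and apply Jensen's inequality to $L^{-2}$:
$$\mathbb E\mu^{\otimes2}(W)\ge\lambda\nu^{\otimes2}\Big[\frac W{(1+\alpha+\alpha')^2}\Big]+\frac1K\eta\Big[\frac{\rho^2W_d}{(1+\alpha)^2}\Big].$$
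We have $(1+\alpha+\alpha')^{-2}\ge1-2\zeta-2\zeta'$. This is convexity if $\alpha,\alpha'\le1$, and otherwise the right side is nonpositive. With $\xi=\rho(1-\zeta)-1$, we also have $\rho/(1+\alpha)\ge1+\xi\ge0$. Therefore
$$\mathbb E\mu^{\otimes2}(W)\ge J(W):=\lambda\nu^{\otimes2}[W(1-2\zeta-2\zeta')]+\tfrac1K\eta[W_d(1+2\xi)].$$
Since $\eta(\xi)=-\nu(\zeta)$, (5) gives $J(1)\ge1-4D$. Applying the last display to $b-W$ gives $\mathbb E\mu^{\otimes2}(W)\le J(W)+4bD$.

Next, $\xi=\alpha(K-\rho)$ if $\alpha\le1$ and $\xi=-1$ otherwise, so $|\xi|\le K|\zeta|$. Thus
$$\big|J(W)-\lambda\nu^{\otimes2}(W)-\tfrac1K\eta(W_d)\big|\le4\lambda\nu^{\otimes2}(W|\zeta|)+2\eta(W_d|\zeta|).$$
Bound the last term by Cauchy–Schwarz and (5). For the other term, write
$$|\zeta|=\frac{|\zeta|}{1\vee\rho}+\frac{\zeta_+(\rho-1)}\rho.$$
The first part has squared $L^2(\nu)$ norm at most $D/K$, and the second has $\nu$-mean at most $D$. Use Cauchy–Schwarz on the first part and $W\le b$ on the second. ∎

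## B Proofs for Bounds on the Gap

Let $\mathcal F_t$ be generated by the first $t$ generations, and write $\mathbb E_t=\mathbb E_Q[\,\cdot\mid\mathcal F_{t-1}]$. Define
$$\mu_t=\sum_k\bar h_t^k\delta_{X_t^k},\qquad\nu_t=\mu_{t-1}m_t,\qquad\rho_t=h_t/\eta_t(h_t).$$
The identity $w_tr_t=(Z_t/Z_{t-1})h_t$ shows that $\nu_t=\rho_t\eta_t$. So, given $\mathcal F_{t-1}$, step $t$ is an instance of Appendix A with $\psi=\psi_t$ and $\mu=\mu_t$. We index its other quantities as $L_t,\delta_t,\kappa_t,D_t$. The same identity gives
$$\sum_kw_t(X_t^k)=\frac{Z_t}{Z_{t-1}}\cdot\frac{\sum_kh_t(X_t^k)}{\eta_{t+1}(h_{t+1})},$$
where the last denominator is read as $1$ for $t=T$. Since $\eta_1(h_1)=1$,
$$\hat Z/Z=\prod_tL_t,\qquad\Delta=\sum_t\mathbb E\delta_t.\tag{8}$$

**Claim 3.** *For any functions $V_t(x_{1:t})$ with $|V_t|\le1$,*
$$-\log\mathbb E_p\exp\Big(-\frac1K\sum_tV_t\Big)\le\Delta+\frac1K\sum_t\mathbb E\,\eta_t(V_t+V_t^2).$$

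*Proof.* Set $\Phi_T=1$ and $\Phi_{t-1}=m_t(e^{-V_t/K}\Phi_t)$. The left side is $-\log\Phi_0$. By conditional independence,
$$\mathbb E_t\Big[L_t\,\mu_t(\Phi_t)\prod_ke^{-V_t(X_t^k)/K}\Big]=\mu_{t-1}(\Phi_{t-1})\,\eta_t(e^{-V_t/K})^{K-1}.$$
Apply Jensen's inequality to the logarithm, and use $\log\eta_t(e^{-V_t/K})\le-\eta_t(V_t)/K+\eta_t(V_t^2)/K^2$. This gives
$$\mathbb E_t\log\mu_t(\Phi_t)-\log\mu_{t-1}(\Phi_{t-1})\le\delta_t+\tfrac1K\eta_t(V_t+V_t^2).$$
Take expectations and sum over $t$. ∎

*Proof of Proposition 1.* Let $\bar S=B_0+\frac1K\sum_t\mathbb E\eta_t(G_t)$. Claim 3 with $V_t=\pm G_t/\varepsilon$, for which $|V_t|\le\varepsilon$, gives
$$-\varepsilon\log\mathbb E_pe^{-S_\varepsilon/\varepsilon}\le(1+\varepsilon)\bar S+\varepsilon\Delta,\qquad\varepsilon\log\mathbb E_pe^{S_\varepsilon/\varepsilon}\ge(1-\varepsilon)\bar S-\varepsilon\Delta.\tag{9}$$
It remains to compare $\bar S$ with $\Delta$. Define
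$$\varphi_\pm(y)=y\pm y^2/\varepsilon,\qquad N_t^\pm=\nu_t^{\otimes2}(\varphi_\pm(F_t)),\qquad N_{T+1}^\pm=0.$$
The quadratic term will absorb the square-root errors in Claim 2.

Apply that claim with $W=\varphi_\pm(B_t)$, which satisfies $0\le W\le1.1B_t\le0.11\varepsilon$. Put $\sigma_1=\frac\lambda K\nu_t^{\otimes2}(B_t^2)$ and $\sigma_2=\frac1K\eta_t(G_t^2)$. The main term is
$$\lambda\nu_t^{\otimes2}(W)+\tfrac1K\eta_t(W_d)=\nu_t^{\otimes2}(\varphi_\pm(\lambda B_t))+\tfrac1K\eta_t(G_t)\pm\frac{\sigma_1+\sigma_2}\varepsilon.$$
The error is at most
$$0.88\,\varepsilon D_t+4.4\sqrt{D_t\sigma_1}+2.2\sqrt{D_t\sigma_2}\le\frac{\sigma_1+\sigma_2}\varepsilon+7\varepsilon D_t.$$
Jensen's inequality gives $\pm N_{t+1}^\pm\ge\pm\mu_t^{\otimes2}(\varphi_\pm(B_t))$. Together with $D_t\le5\kappa_t$, we obtain
$$\pm\Big(\mathbb E_tN_{t+1}^\pm-\nu_t^{\otimes2}(\varphi_\pm(\lambda B_t))-\tfrac1K\eta_t(G_t)\Big)\ge-35\varepsilon\kappa_t.\tag{10}$$

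*Lower bound.* We have $0\le F_t-\lambda B_t\le\varepsilon^2\wedge\frac{\psi_t}{2K}$, and $0\le\varphi_+'\le1+2\varepsilon$ on $[0,\varepsilon^2]$. So Claim 1(c) and (10) give
$$\tfrac1K\eta_t(G_t)\le(1+51\varepsilon)\kappa_t+\mathbb E_t[N_{t+1}^+-N_t^+].\tag{11}$$
Sum over $t$, using $N_1^+\ge B_0$, $\kappa_t\le\delta_t$ and (8). This gives $\bar S\le(1+51\varepsilon)\Delta$. Since $(1+\varepsilon)(1+51\varepsilon)+\varepsilon\le1+60\varepsilon$, (9) yields (1).

*Upper bound.* Now $F_t-\lambda B_t=\psi_t/(2K)\le\varepsilon^2$, and $\varphi_-'\ge1-2\varepsilon$ on $[0,\varepsilon^2]$. Claim 1(d) shows that $\Delta<\infty$. Together with (10), it gives
$$\mathbb E_t[N_{t+1}^--N_t^-]\le\tfrac1K\eta_t(G_t)-(1-45\varepsilon)\delta_t.$$
Summing, with $N_1^-\le B_0$, gives $(1-45\varepsilon)\Delta\le\bar S$. Then (9) yields (2). ∎

## C Proofs for Approximate Exactness

For $Y\ge0$, write $\langle Y\rangle=\mathbb E[1\wedge Y]$, with the law as a subscript when needed. This quantity is subadditive, and $\langle cY\rangle\le c\langle Y\rangle$ for $c\ge1$. The symbol $\lesssim$ hides absolute constants.

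We need versions of two standard facts: Lenglart's (1977) domination inequality and the Hellinger process bounds (Jacod & Shiryaev, 2003, Chapters IV–V). We include their proofs.

**Claim 4.**

(a) *Let $A_t\ge0$ be $\mathcal F_{t-1}$-measurable, and let $Y_t\ge0$, not necessarily adapted. Let $U_t\le1$ be bounded, with $U_1$ constant and $U_{T+1}=0$. If $\mathbb E[Y_t-U_{t+1}+U_t\mid\mathcal F_{t-1}]\le A_t$ for all $t$, then*
$$U_1+\Big\langle\sum_tY_t\Big\rangle\le3\Big\langle\sum_tA_t\Big\rangle.$$

(b) *Let $M_t>0$, with $M_0=1$, be the likelihood ratio process of a second law. Let $\mathsf H=1-\mathbb E\sqrt{M_T}$, and let $A_t=1-\mathbb E[\sqrt{M_t/M_{t-1}}\mid\mathcal F_{t-1}]$ be the one-step distances. Then*
$$\tfrac14\Big\langle\sum_tA_t\Big\rangle\le\mathsf H\le36\Big\langle\sum_tA_t\Big\rangle.$$

*Proof.* Let $A=\sum_tA_t$, and let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{s\le t}A_s\le1$. Then $\{\tau\ge t\}\in\mathcal F_{t-1}$. Both $\sum_{t\le\tau}A_t$ and $\mathbf 1_{\tau<T}$ are at most $1\wedge A$.

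(a) Summing the hypothesis up to $\tau$ gives $U_1+\mathbb E\sum_{t\le\tau}Y_t\le\langle A\rangle+\mathbb EU_{\tau+1}\le2\langle A\rangle$. Add the probability of $\{\tau<T\}$.

(b) The process $\sqrt{M_t}/\prod_{s\le t}(1-A_s)$ is a martingale, so $\mathbb E[\sqrt{M_T}A]\le\mathsf H$. Also $1\le2\sqrt{M_T}+(\sqrt{M_T}-1)^2$ and $\mathbb E(\sqrt{M_T}-1)^2=2\mathsf H$. Hence $\langle A\rangle\le4\mathsf H$.

Conversely, with $M^*=\max_tM_t$,
$$\mathsf H\le\mathbb E\sum_{t\le\tau}\sqrt{M_{t-1}}A_t+\mathbb E[\sqrt{M_\tau}\mathbf 1_{\tau<T}]\le18\langle A\rangle+2\,\mathbb E(\sqrt{M^*}-9)_+.$$
Doob's inequality for the submartingale $(\sqrt{M_t}-1)^2$ gives $\Pr(\sqrt{M^*}\ge y)\le2\mathsf H/(y-1)^2$ for $y>1$. So the last term is at most $\mathsf H/2$. ∎

*Proof of Proposition 2.* Fix $\varepsilon=1/10$, and write $\mathsf H=\mathsf H(P,Q)$ and $V_t=G_t+H_t\le2$. Optimality in $K$ was shown in Section 5.3.

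*Lower bound.* Since $(1+\sqrt L)^2\le\frac32(1+2L)$, we have $\kappa_t\le\frac92(1-\mathbb E_t\sqrt{L_t})$. By (8) and Claim 4(b), $\langle\sum_t\kappa_t\rangle_Q\lesssim\mathsf H$. Claim 4(a), applied to (11) with $U_t=N_t^+$, then gives
$$B_0+\Big\langle\frac1K\sum_t\eta_t(G_t)\Big\rangle_Q\lesssim\mathsf H.\tag{12}$$

Both $(\rho-2)_+$ and $(\sqrt\rho-1)^2$ are at most $K(\rho-1)\zeta$. Hence $\nu_t(G_t)\le2\eta_t(G_t)+KD_t$ and $\mathsf H(\nu_t,\eta_t)\le KD_t/2$. By Cauchy–Schwarz,
$$1-\mathsf H(\nu_t,\eta_t)=\sum_k\sqrt{\bar h_{t-1}^k\bar w_{t-1}^k}\,\big(1-H_t(X_{t-1}^k)\big)\le\sqrt{1-\mu_{t-1}(H_t)},$$
so $\nu_t(H_t)=\mu_{t-1}(H_t)\le KD_t$. With (12) and $D_t\le5\kappa_t$, these bounds give $\langle\frac1K\sum_t\nu_t(V_t)\rangle_Q\lesssim\mathsf H$. The same holds under $P$, because $dP/dQ\le2+2(\sqrt{dP/dQ}-1)^2$.

Extend $P$ by drawing a path $X^*$ from $\mu_T$, as in Andrieu et al. (2010). For bounded $f$,
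$$\mathbb E_P[\mu_t(f)\mid\mathcal F_{t-1}]=\mathbb E_t[L_t\mu_t(f)]=\mu_{t-1}(m_tf).$$
By backward induction, $X^*_{1:t}$ has conditional law $\nu_t$ given $\mathcal F_{t-1}$, and $X^*\sim p$. Apply Claim 4(a) with $Y_t=V_t(X^*_{1:t})/K$, $A_t=\nu_t(V_t)/K$ and $U_t=0$. Adding the bound on $B_0$ from (12) gives $\mathcal E\lesssim\mathsf H$.

*Upper bound.* We compare both $P$ and $Q$ with the law $R$ of the exact sampler, which chooses ancestors uniformly and extends them with $m_t$. Let
$$e_t=\frac1K\sum_k\delta_{X_t^k},\qquad\tilde e_t=e_{t-1}m_t,\qquad\omega(a)=1\wedge\log^2a,\qquad d_t(x,x')=\omega\Big(\frac{h_t(x)}{h_t(x')}\Big),$$
with $d_0=0$. We have $\omega(1/a)=\omega(a)$, $\omega(ab)\le2\omega(a)+2\omega(b)$ and $d_t\le1\wedge2\psi_t$. Also $m_t(\omega(u_t))\lesssim H_t$, since $\omega(u)\lesssim(1-u^{-1/2})^2$.

For positive numbers $a_1,\dots,a_K$ with normalization $\bar a$,
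$$1\wedge K\,\mathsf H(\bar a,\mathrm{unif})\lesssim s:=\frac1K\sum_{i,j}\omega(a_i/a_j).\tag{13}$$
This is trivial if $s\ge1/4$. Otherwise, averaging over an intermediate index gives $\omega(a_i/a_j)\le4s<1$, so all ratios lie in $[1/e,e]$. Then $\mathsf H(\bar a,\mathrm{unif})\le\frac14\sum_{i,j}(\bar a_i-\bar a_j)^2\lesssim s/K$, which proves (13).

Under $Q$, step $t$ draws $K$ independent (ancestor, extension) pairs from $\bar w_{t-1}^jq_t$. Under $P$ this law is multiplied by $L_t$, which amounts to drawing one uniformly chosen pair from $\bar h_{t-1}^jm_t$ instead. The distance $\mathsf H$ is convex and subadditive over products, and its square root is a metric. So the one-step distances from $P$ and from $Q$ to $R$ are both at most a constant times
$$1\wedge K\big[\mathsf H(\bar w_{t-1},\mathrm{unif})+\mathsf H(\bar h_{t-1},\mathrm{unif})+e_{t-1}(H_t)\big].$$
Apply (13) to both weight vectors. For the first, use $w_{t-1}\propto h_{t-1}u_t/h_t$, which holds for every extension, and average the two extensions over $m_t$. Claim 4(b) under $R$ now gives
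$$\mathsf H\lesssim\Big\langle K\sum_t\big[e_t^{\otimes2}(d_t)+\tilde e_t^{\otimes2}(d_t)+\tilde e_t(H_t)\big]\Big\rangle_R.\tag{14}$$

Under $R$, pairs evolve exactly:
$$\mathbb E_R[e_t^{\otimes2}(W)\mid\mathcal F_{t-1}]=\lambda\tilde e_t^{\otimes2}(W)+\tfrac1K\tilde e_t(W_d).$$
As $d_t$ vanishes on the diagonal, Claim 4(a) with $U_t=0$ lets us drop the first summand in (14). Next take $U_t=-100K^2e_{t-1}^{\otimes2}(B_{t-1})$. By (3), $F_t-\lambda B_t\ge d_t/(100K)$, so
$$K\tilde e_t^{\otimes2}(d_t)\le100K\tilde e_t(G_t)+\mathbb E_R[U_{t+1}-U_t\mid\mathcal F_{t-1}].$$
Another application of Claim 4(a) turns (14) into
$$\mathsf H\lesssim K^2B_0+\Big\langle K\sum_t\tilde e_t(V_t)\Big\rangle_R.\tag{15}$$

Let $\Sigma_t=\frac1K\sum_{s\le t}V_s$, a function of a path. Under $R$, both $e_t$ and $\tilde e_t$ have mean $p_t$. The process $e_t(\mathbf 1_{\Sigma_t>1})$ is a submartingale with final mean at most $\mathcal E$. By Doob's inequality, the probability that some particle ever has $\Sigma_t>1$ is at most $K\mathcal E$. Outside that event we may replace $V_t$ in (15) by $V_t\mathbf 1_{\Sigma_{t-1}\le1}$, and
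$$\mathbb E_R\sum_t\tilde e_t(V_t\mathbf 1_{\Sigma_{t-1}\le1})\le K\,\mathbb E_p[2\wedge\Sigma_T]\le2K\mathcal E.$$
Since $B_0\le\mathcal E$, (15) gives $\mathsf H\lesssim K^2\mathcal E$. ∎

## D Proof for Limits of Proposal Learning

*Proof of Proposition 3.* Constants $C$ depend only on $\Lambda$. The function $r_t$ is proportional to $p(y_{t+1:T}\mid x_t)$, so $\sup r_t\le\Lambda\inf r_t$. The kernel $m_t$ is Markov and satisfies $m_t(z\mid x)\ge\Lambda^{-2}m_t(z\mid x')$. Hence $m_t^{\otimes2}$ contracts the oscillation of functions of the two last coordinates by a factor $1-\Lambda^{-4}$.

Define $\tilde\psi_t$ like $\psi_t$, with $r_t$ in place of $h_t$. Then $0\le\tilde\psi_t\le\Lambda$. The leading term in the proposition is
$$\Gamma=\frac1{2K}\sum_{t<T}p_t^{\otimes2}(\tilde\psi_t)\le\Lambda T/K.$$

Let $\tilde\delta_t$ be the quantity $\delta$ of Appendix A for $\eta=\sum_k\bar w_t^k\delta_{X_t^k}$ and $\nu=\mu_t$. Here $\rho\propto r_t$ takes values in $[1/\Lambda,\Lambda]$. The corresponding $L$ is the conditional mean of $L_{t+1}$ given $\mathcal F_t$ and the ancestor indices. By Jensen's inequality, $\delta_{t+1}\ge\tilde\delta_t$, with equality if $q_{t+1}=m_{t+1}$. Taylor expansion of $L-1-\log L$ on $[1/\Lambda,\Lambda]$, together with $|\mathbb E(L-1)^3|+\mathbb E(L-1)^4\le C/K^2$, gives
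$$\Big|\tilde\delta_t-\frac1{2K}\mu_t^{\otimes2}(\tilde\psi_t)\Big|\le\frac C{K^2}.\tag{16}$$

For bounded symmetric $W$, apply Claim 2 to $W-\inf W$ and use Claim 1(a):
$$\big|\mathbb E_s\mu_s^{\otimes2}(W)-\mu_{s-1}^{\otimes2}(m_s^{\otimes2}W)\big|\le\mathrm{osc}(W)\,(4/K+55\delta_s).$$
Take $W=m_{s+1}^{\otimes2}\cdots m_t^{\otimes2}\tilde\psi_t$ and telescope over $s\le t$:
$$\big|\mathbb E\mu_t^{\otimes2}(\tilde\psi_t)-p_t^{\otimes2}(\tilde\psi_t)\big|\le\Lambda\sum_{s\le t}(1-\Lambda^{-4})^{t-s}\,(4/K+55\,\mathbb E\delta_s).$$
Summing over $t$ and using (16), we find that every proposal satisfies
$$\Big|\sum_{t<T}\mathbb E\tilde\delta_t-\Gamma\Big|\le C\Big(\frac T{K^2}+\frac\Delta K\Big).\tag{17}$$

For any proposal, either $\Delta\ge\Gamma$ or $\Delta\le\Lambda T/K$. In the second case, (8) and (17) give $\Delta\ge\sum_{t<T}\mathbb E\tilde\delta_t\ge\Gamma-CT/K^2$. This proves the lower bound.

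For $q_t=m_t$ we have $\delta_1=0$, so $\Delta=\sum_{t<T}\mathbb E\tilde\delta_t\le CT/K$ by (16). Then (17) gives $\Delta\le\Gamma+CT/K^2$. ∎
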